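# Approximate Multi-Marginal Earth Mover's Distance with Truly-Subquadratic Queries: Three Marginals but Not Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Beretta and Rubinstein showed that the Earth Mover's Distance between two distributions on $n$ points can be estimated to any constant additive error from $n^{2-\Omega(1)}$ distance queries. We ask whether this remains true when $k$ distributions are coupled at once and the cost of a tuple is a sum of pairwise costs. The input still has only $O(n^2)$ entries. We answer the question for every fixed graph of interacting pairs.

- If the graph has no cycle of length four or more, then $O(n^{2-\varepsilon(\gamma)})$ queries suffice for every additive error $\gamma>0$. This covers three distributions with arbitrary pairwise costs in $[0,1]$. The same algorithm estimates the fractional triangle packing number of a graph within $\pm\gamma n$.
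- For every other graph, additive error below $1/2$ requires $n^2/2^{O(\sqrt{\log n})}$ queries. For a cycle the constant $1/2$ is sharp, and it is approached by ignoring one of the cost matrices.

## 1 Introduction

*Multi-marginal optimal transport* extends the Earth Mover's Distance (EMD) from two distributions to several. In many of its uses, the cost of a tuple is a sum over pairs of its entries. Let $H$ be a graph on $\{1,\dots,k\}$, called the *interaction graph*. Given distributions $\mu_1,\dots,\mu_k$ and a cost function $c_{ij}(\cdot,\cdot)\in[0,1]$ for each edge $ij$ of $H$, define

$$
\mathrm{EMD}_H(\mu_1,\dots,\mu_k)=\min\Big\{\mathbb E_{x\sim\zeta}\sum_{ij\in E(H)}c_{ij}(x_i,x_j)\ \Big|\ \zeta\text{ has marginals }\mu_1,\dots,\mu_k\Big\}.
$$

A single edge gives the usual EMD. A triangle with metric costs asks for the coupling of three distributions with the least expected perimeter. Complete graphs arise from Wasserstein barycenters [AC11], and cycles arise from generalized Euler flows (see [AB23]).

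For a single edge and supports of size $n$, Beretta and Rubinstein [BR24] obtain any constant additive error while reading a polynomially small fraction of the cost matrix. This matters when each distance is expensive to evaluate. For any fixed $H$, the input is a constant number of such matrices. For which $H$ can we still avoid reading them?

If $H$ is a forest, the problem splits over the edges. With a cycle it does not split. For example, take three uniform bits and charge $1$ for each equal pair. Each edge alone has value $0$, but the triangle has value $1$. We show that the dividing line falls between cycles of length three and cycles of length four.

**Theorem 1 (Main Theorem).** *Fix a graph $H$. Consider algorithms that draw samples from $\mu_1,\dots,\mu_k$, each supported on at most $n$ points, and query values of the costs $c_{ij}$.*

1. *Suppose $H$ has no cycle of length at least four. For every constant $\gamma\in(0,1)$, a polynomial-time algorithm estimates $\mathrm{EMD}_H$ within $\pm\gamma$, with high probability, from $O(n)$ samples and $O(n^{2-\varepsilon})$ queries. Here $\varepsilon=2^{-\mathrm{poly}(k/\gamma)}$.*
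2. *Suppose $H$ has a cycle of length at least four. For every constant $\gamma<1/2$, estimating $\mathrm{EMD}_H$ within $\pm\gamma$ with probability $2/3$ requires $n^2/2^{O(\sqrt{\log n})}$ queries. This holds even if each $\mu_i$ is uniform on a known set. If all costs must be distances in one metric space of diameter $1$, it holds for every constant $\gamma<1/4$.*

Part 1 is a bound on queries. We do not claim a subquadratic running time.

**A sharp threshold for cycles.** Deleting one edge of a cycle leaves a path and lowers the value by at most $1$. So we can get error close to $1/2$ without looking at one of the matrices. By Theorem 1, no truly subquadratic algorithm has a better worst-case guarantee.

**Corollary 2.** *Let $H$ be a cycle of length at least four. Every constant error $\gamma>1/2$ is achievable with $n^{2-\Omega(1)}$ queries, and every constant error $\gamma<1/2$ requires $n^{2-o(1)}$ queries.*

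**Packing triangles.** The *fractional triangle packing number* of a graph is the largest total weight that can be put on its triangles so that each vertex lies in triangles of total weight at most $1$.

**Theorem 3 (Main theorem, graph interpretation).** *For every constant $\gamma\in(0,1)$, the fractional triangle packing number of an $n$-vertex graph can be estimated within $\pm\gamma n$, with high probability, from $O(n^{2-\varepsilon})$ adjacency-matrix queries, where $\varepsilon=2^{-\mathrm{poly}(1/\gamma)}$.*

### 1.1 Related Work

**Two marginals.** The algorithm of [BR24] rests on the sublinear matching algorithm of Bhattacharya, Kiss and Saranurak [BKS23]. Both use augmenting paths, which do not characterize optimal solutions once there are three marginals. Cohen and Roghani [CR26] recently obtained optimal local algorithms for bipartite matching in bounded-degree graphs with adjacency-list access.

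**Multi-marginal transport.** Additive approximation for general cost tensors is studied in [LHCJ22, ASA+26]. For costs that follow an interaction graph, the algorithms of [AB23, FHKC22] have running times governed by treewidth. They read the cost matrices in full, and we know of no earlier truly subquadratic query bound for any $H$ that contains a cycle. Theorem 1 shows that treewidth does not determine the query complexity, since the triangle and the four-cycle both have treewidth two.

**Query lower bounds.** Azarmehr, Behnezhad, Roghani and Rubinstein [ABRR25] prove that for each $\delta>0$ there is an error $\gamma(\delta)>0$ at which two-marginal EMD needs $\Omega(n^{2-\delta})$ queries. By [BR24], this error must tend to zero with $\delta$. Our bound is $n^{2-o(1)}$ at one fixed error. Augustino et al. [ASA+26] prove an $\Omega(n^k/(1+\gamma n))$ bound for queries to an unstructured $k$-dimensional cost tensor, which is a different input model.

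**Sources of our techniques.** The plan of running a constant number of primal-dual iterations through nested oracles, while discarding a few outliers, comes from [BKS23, BR24]. Our template is the multiplicative-price method of Garg and Könemann [GK07], with phases in the manner of Fleischer [Fle00]. Doubling weights until vertices saturate, with loads estimated from samples, is a standard device for matchings [GGKMR18, KMNT20]. We use Ghaffari's local algorithm for maximal independent sets [Gha22] as a black box.

The lower bound uses Behrend's sets [Beh46] in the manner of Ruzsa and Szemerédi [RS78]. It also uses the known hardness of estimating support size [RRSS09, VV10, WY19].

Our own contributions are the triangle packing oracle of Section 5 and the reduction from samples to cost queries in Section 6.

**Open questions.** We do not know whether three marginals can be handled in truly subquadratic *time*. We also do not know whether the lower bound survives for Euclidean distances accessed through queries.

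## 2 Technical Overview

**Fractional three-dimensional matching.** After sampling and rounding, the triangle case becomes the following problem. There are three sets $V_1,V_2,V_3$ of $n$ vertices each. Every pair of vertices from different sets has one of $q$ colors, which we can query. A triple $e\in V_1\times V_2\times V_3$ has a *gain* $g(e)\in[0,1]$, which is a known function of its three colors. Let $\mathrm{OPT}$ be the largest total gain of a fractional matching of triples.

**Theorem 4.** *For all constants $q$ and $\gamma\in(0,1)$, a polynomial-time algorithm estimates $\mathrm{OPT}$ within $\pm\gamma n$, with high probability, from $O(n^{2-\varepsilon})$ queries, where $\varepsilon=2^{-\mathrm{poly}(q/\gamma)}$.*

### 2.1 A Template Algorithm

Each vertex has a price that is exponential in its current load. We add triples in order of price per unit of gain, and we scale the solution down at the end.

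Since we may ignore a small fraction of the vertices, a constant number of iterations is enough. Each iteration needs only a *constant-factor* approximate triangle packing in an induced subgraph $G[A]$. Later iterations never need the triangles of this packing. They need only its load at a given vertex.

### 2.2 Implementing the Template with Sublinear Queries

Testing membership in $A$ calls the oracles of all earlier iterations. It costs slightly more than $n$ queries, so we can test only a polynomially small fraction of the vertices. We build the packing in three steps.

**Step 1: the dense part.** We repeatedly double the weights of triangles, subject to capacities on vertices and much smaller capacities on *edges*. The edge capacities allow all loads to be estimated from the rows of a few random vertices. At the end, the saturated edges form a sparse graph $\Gamma$, and few triangles on unsaturated vertices avoid $\Gamma$.

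**Step 2: edges in many triangles.** An edge of $\Gamma$ can be found from its endpoints. However, a vertex that completes it to a triangle may be unable to find it. We therefore treat the two sides differently: the edges are matched by a local algorithm, and the loads of the completing vertices are estimated from a sample of matched edges.

A single matching might send all its weight to a few vertices, so we average over polynomially many rounds. No round calls the matching oracle of another round, which keeps the oracles cheap.

**Step 3: edges in few triangles.** Call a pair of vertices *poor* if it has few common neighbors among the remaining vertices. Sampled rows tell us which pairs are poor, without querying the pairs themselves. By double counting, the neighborhood of a typical vertex contains only slightly more than $n$ poor pairs. The vertex can query all of them and so list its remaining triangles.

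### 2.3 Why Four Marginals Are Hard

Step 3 relies on the fact that one query decides whether a poor pair closes a triangle. In a four-cycle $a,b,i,d$, the vertex $a$ would instead have to decide whether $b$ and $d$ have a common neighbor $i$. This can take $n$ queries for each pair.

We turn this obstacle into a lower bound. Each vertex $i$ lies on exactly one zero-cost cycle, whose opposite vertex $a_i$ is drawn from an unknown distribution $p$. One can find $a_i$ from $i$ with $O(n)$ queries, but Behrend's construction prevents an efficient search in the other direction. As a result, $Q$ queries can be simulated with $Q/n^{1-o(1)}$ independent samples from $p$. The transport value distinguishes a nearly uniform $p$ from one of small support, and that takes $n^{1-o(1)}$ samples.

**Paper organization.** Section 3 fixes notation and tools. Sections 4 and 5 prove Theorem 4. Section 6 proves the lower bound, and Section 7 derives the results stated in the introduction.

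## 3 Preliminaries

In Sections 3–5, $V=V_1\cup V_2\cup V_3$ with $|V_i|=n$. A *pair* consists of two vertices from different parts, and a *triple* has one vertex from each part. Reading the *row* of a vertex means querying its $2n$ pairs.

A *fractional matching* gives each triple $e$ a weight $x_e\ge0$ so that every *load* $x(v)=\sum_{e\ni v}x_e$ is at most $1$. Its *mass* is $|x|=\sum_e x_e=\sum_{v\in V_1}x(v)$. For a tripartite graph $G$ on $V$ and a set $A\subseteq V$, a *packing in $G[A]$* is a fractional matching supported on the triangles of $G[A]$.

We assume $n$ is large compared with all constants. All $o(\cdot)$ terms are uniform over inputs and vertices. "With high probability" (whp) means with probability $1-n^{-c}$ for a sufficiently large constant $c$. We condition on polynomially many such events without further comment.

An *oracle* is a procedure that is deterministic once its preprocessing and random bits are fixed. Its *cost* is the largest number of queries made in one call.

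**Definition 3.1 (Load oracle).** A load oracle for a packing $x$ in $G[A]$ evaluates a function $\hat x:V\to[0,1]$ that vanishes outside $A$ and satisfies $|\hat x(v)-x(v)|=o(1)$ for all $v$.

**Definition 3.2 (Quasi-maximal packing).** A packing $x$ in $G[A]$ is quasi-maximal if some set of $135|x|+o(n)$ vertices meets every triangle of $G[A]$.

**Estimation by sampling.** A *$p$-sample* $S$ contains each vertex independently with probability $p$. For $f:V\to[0,b]$, the estimator $p^{-1}\sum_{v\in S}f(v)$ is unbiased for $\sum_v f(v)$, and its variance is at most

$$
\frac bp\sum_v f(v).\tag{1}
$$

We always take the median of $O(\log n)$ independent copies of an estimator. By the Chebyshev and Chernoff bounds, the error is then at most two standard deviations whp. The same samples serve for polynomially many quantities, provided these are determined before the samples are drawn. We only use $p\ge n^{-1/2}$, so each sample has size $O(pn)$ whp.

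**Theorem 3.3 ([Gha22, Theorem 1.1]).** *There is a randomized procedure that, given adjacency-list access to an $N$-node graph of maximum degree $d$, decides whether a given node belongs to a maximal independent set determined by the graph and the random bits. Whp, it makes $\mathrm{poly}(d)\log N$ list queries for every node.*

**Corollary 3.4.** *Let $K$ be a tripartite graph on $V$ of maximum degree $d$, in which any adjacency list can be computed with $t$ queries. Whp there is an oracle of cost $\mathrm{poly}(d)\,t\log n$ that returns the edge at a given vertex, if any, of a fixed maximal matching of $K$. The same holds for a maximal family of vertex-disjoint triangles of $K$.*

*Proof.* Take all pairs (or all triples) as nodes. Join two nodes if they intersect and both are edges (or triangles) of $K$. This graph has degree at most $3d^2$, and each of its adjacency lists is determined by $O(d)$ lists of $K$. Apply Theorem 3.3 to the at most $d^2$ edges (or triangles) at the given vertex. ∎

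We also need two facts about total variation distance. First, by Cauchy–Schwarz, the empirical distribution $\hat\mu$ of $N$ samples from a distribution $\mu$ on $m$ points satisfies

$$
\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\tfrac12\sqrt{m/N}.\tag{2}
$$

Second, we can change the $i$-th marginal of a coupling from $\mu_i$ to $\mu_i'$ by altering its $i$-th coordinate with probability $\mathrm{TV}(\mu_i,\mu'_i)$. Hence

$$
|\mathrm{EMD}_H(\mu_1,\dots,\mu_k)-\mathrm{EMD}_H(\mu'_1,\dots,\mu'_k)|\le\sum_i\deg_H(i)\,\mathrm{TV}(\mu_i,\mu_i').\tag{3}
$$

## 4 A Template Algorithm

This section reduces Theorem 4 to finding a constant number of quasi-maximal packings. Set $\eta=\gamma/10$ and $\Lambda=\lceil\eta^{-3}\rceil$.

The algorithm maintains a number $h(v)\ge0$ for each vertex. The *level* of $v$ is $\lfloor h(v)\rfloor$, and its *price* is $P(v)=\exp(\eta\lfloor h(v)\rfloor)$.

The *type* of a triple of positive gain is $\tau=(\sigma,j_1,j_2,j_3)$, where $\sigma$ lists its three colors and $j_i$ is the current level of its vertex in $V_i$. The *ratio* of this type is

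$$
r(\tau)=\frac{\exp(\eta j_1)+\exp(\eta j_2)+\exp(\eta j_3)}{g(\sigma)}.
$$

A type is *admissible* if $r(\tau)\le\exp(\eta\Lambda)$. An admissible type has all $j_i\le\Lambda$, so there are at most $\Theta=q^3(\Lambda+1)^3$ admissible types. Set $\rho=\lceil500\Theta/\eta\rceil$.

> **Algorithm 1: Template Algorithm.**
>
> Initialize $h\equiv0$. Process the admissible types $\tau=(\sigma,j_1,j_2,j_3)$ in order of nondecreasing ratio. For each type, perform $\rho$ iterations of the following.
>
> 1. Let $G$ consist of the pairs whose color agrees with $\sigma$. Let $A$ consist of the vertices of $V_i$ at level $j_i$, for $i=1,2,3$.
> 2. Obtain a load oracle $\hat x$ for a quasi-maximal packing $x$ in $G[A]$.
> 3. Set $h\leftarrow h+\hat x$.
>
> The value of the algorithm is $W/(\Lambda+3)$, where $W$ is the sum of $g(\sigma)|x|$ over all iterations.

**Analysis.** We prove the following guarantee.

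**Theorem 4.1.** $\mathrm{OPT}-6\eta n\le W/(\Lambda+3)\le\mathrm{OPT}$.

Let $\ell(v)$ be the true total load of $v$ in the packings found so far. The number of iterations is constant, so $\ell(v)=h(v)\pm o(1)$ at all times. We first show that the prices give a feasible dual solution once a few outliers are removed.

**Lemma 4.2.** *There is a set $Z$ of at most $\eta n$ vertices such that every triple $e$ disjoint from $Z$ satisfies $\sum_{v\in e}P(v)\ge r\,g(e)$. Here $r=r(\tau)$ while type $\tau$ is being processed, and $r=\exp(\eta\Lambda)$ at the end.*

*Proof.* While one type is processed, each $h(v)$ grows by less than $2$, because $v$ leaves $A$ when its level changes. The $\rho$ packings for this type therefore have total mass at most $3n$, and one of them has mass at most $3n/\rho$. Add to $Z$ the set that Definition 3.2 gives for this packing. Summing over types, $|Z|\le405\Theta n/\rho+o(n)\le\eta n$.

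Let $e$ be disjoint from $Z$. We may assume $g(e)>0$. Order all types by ratio, breaking ties as the algorithm does. Levels never decrease, so the type of $e$ only moves forward in this order.

Assume inductively that when the processing of $\tau$ starts, the type of $e$ is $\tau$ or later. If it were still $\tau$ when the processing ends, then $e$ would be a triangle of $G[A]$ in all $\rho$ iterations, and so it would meet $Z$. Thus it is later than $\tau$ at that point, which continues the induction. In particular, the final type of $e$ is not admissible. ∎

*Proof of Theorem 4.1.* The value $h(v)$ grows only while the level of $v$ is at most $\Lambda$. Hence $h(v)<\Lambda+2$ and $\ell(v)\le\Lambda+3$. The sum of all packings, divided by $\Lambda+3$, is therefore a fractional matching. This proves the upper bound.

For the lower bound, let $\mathrm{OPT}'=\mathrm{OPT}-\eta n$. We may assume $\mathrm{OPT}'\ge\eta n$. Define $\Phi=\sum_v\exp(\eta\ell(v))$, and note that

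$$
\exp(-\eta)P(v)\le\exp(\eta\ell(v))\le\exp(2\eta)P(v).
$$

In an optimal fractional matching, the triples disjoint from $Z$ have total gain at least $\mathrm{OPT}'$. Summing the inequality of Lemma 4.2 over these triples, with their weights, gives

$$
r\cdot\mathrm{OPT}'\le\sum_vP(v)\le\exp(\eta)\,\Phi.\tag{4}
$$

An iteration with packing $x$ increases $\Phi$ by at most

$$
\eta\exp(3\eta)\sum_vP(v)x(v)=\eta\exp(3\eta)\,r(\tau)g(\sigma)|x|\le\eta\exp(4\eta)\,\frac{g(\sigma)|x|}{\mathrm{OPT}'}\,\Phi.
$$

Initially $\Phi=3n$, so at the end $\ln(\Phi/(3n))\le\eta\exp(4\eta)W/\mathrm{OPT}'$. Applying (4) at the end gives $\ln(\Phi/(3n))\ge\eta(\Lambda-1)-\ln(3/\eta)$. Since $\eta\le1/10$, we conclude that

$$
\frac W{\Lambda+3}\ge\exp(-4\eta)\,\frac{\Lambda-1-\eta^{-1}\ln(3/\eta)}{\Lambda+3}\,\mathrm{OPT}'\ge(1-5\eta)\mathrm{OPT}'\ge\mathrm{OPT}-6\eta n.\qquad∎
$$

## 5 Implementing the Template with Sublinear Queries

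The following theorem implements one iteration of Algorithm 1.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $D$ be an integer with $n^{\Omega(1)}\le D\le n^{1/(2C)}$. Let $G$ be a tripartite graph on $V$ accessed by pair queries, and let $A\subseteq V$ have a membership oracle of cost at most $nD$. With $\tilde O(n^2/D)$ queries we can construct, whp, a load oracle of cost at most $nD^C$ for a quasi-maximal packing in $G[A]$.*

Throughout this section, $\Delta=D^4$. We construct five packings $x^0,\dots,x^4$ and return their average.

### 5.1 From Long Lists to Short Lists

We will twice meet a graph that is sparse inside a set $B$, although vertices of $B$ may have many neighbors outside $B$. We cannot afford to test all those neighbors for membership. The next lemma avoids doing so.

**Lemma 5.2.** *Let $K$ be a graph on $V$, let $B\subseteq V$, and let $D\le F\le\sqrt n$. Suppose $K[B]$ has at most $nF$ edges. Suppose also that with $t$ queries we can test whether $v\in B$ and, if so, list all $K$-neighbors of $v$.*

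*After $\tilde O(nt/F)$ queries we obtain, whp, a set $B'\subseteq B$ with $|B\setminus B'|=o(n)$ such that $K[B']$ has maximum degree at most $F^3$. Membership in $B'$ costs $t$ queries, and an adjacency list of $K[B']$ costs $(F^3+1)t$ queries.*

*Proof.* For $u\in V$, let $d(u)$ be the number of $K$-neighbors of $u$ in $B$. Take $(1/F)$-samples and list the neighbors of the sampled vertices of $B$. By (1), this estimates every $d(u)$ within $2\sqrt{Fd(u)}$.

Call $u$ *popular* if its estimate exceeds $2F^2$. The popular vertices are known explicitly. They satisfy $d(u)>F^2$, and all other vertices satisfy $d(u)\le3F^2$.

At most $2n/F$ vertices of $B$ are popular. Summed over $v\in B$, the number of unpopular neighbors of $v$ is at most $3n\cdot3F^2$. So at most $9n/F$ vertices of $B$ have more than $F^3$ unpopular neighbors.

Let $B'$ consist of the unpopular vertices of $B$ that have at most $F^3$ unpopular neighbors. To list the neighbors of such a vertex in $B'$, we test only its unpopular neighbors. ∎

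### 5.2 Step 1: The Dense Part

**Lemma 5.3.** *With $\tilde O(n^2/D)$ queries we obtain, whp, a packing $x^0$ in $G[A]$ with a load oracle of cost $nD$, an explicit set $L\subseteq V$, and a subgraph $\Gamma$ of $G$. One query decides whether a pair is an edge of $\Gamma$. Moreover:*

- *(a) $|A\setminus L|\le27|x^0|$.*
- *(b) Every $v\in V$ has at most $18\Delta$ $\Gamma$-neighbors in $A$.*
- *(c) Every $v\in L$ lies in at most $12\Delta^2$ triangles that have no edge in $\Gamma$ and have their other two vertices in $A\cap L$.*
- *(d) Every edge of $G[A\cap L]$ with more than $48\Delta^2$ common neighbors in $A\cap L$ belongs to $\Gamma$.*

Parts (b) and (c) also apply to vertices outside $A$. Step 3 will need this.

*Proof.* A *face* is a vertex or an edge of $G$. The capacity $\kappa(f)$ of a face $f$ is $1$ for a vertex and $1/\Delta$ for an edge. All faces start *live*, and a triangle is live when all six of its faces are.

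Let $w_j=2^j/(n^2\Delta)$, and let $J=O(\log n)$ be the last index with $w_J\le\Delta^{-2}$. We run rounds $j=0,\dots,J$. At the start of round $j$, let $d_j(f)$ be the number of live triangles that contain $f$ and whose vertices outside $f$ all lie in $A$. Put

$$
\ell_j(f)=\sum_{i\le j}w_id_i(f).
$$

In round $j$ we estimate $w_jd_j(f)$ within $O(\kappa(f)/D)$, as explained below. We then kill every live face whose estimates so far sum to at least $2\kappa(f)$. The accumulated error is always $o(\kappa(f))$.

*Bounds on the loads.* Suppose $f$ is live at the start of round $j\ge1$. Then $\ell_{j-1}(f)\le3\kappa(f)$. Since $d_j(f)\le d_{j-1}(f)$ and $w_j=2w_{j-1}$, we get

$$
w_jd_j(f)\le6\kappa(f).\tag{5}
$$

This also holds for $j=0$, and for dead faces, which have $d_j(f)=0$. Note that (5) uses only the accuracy of earlier rounds. It follows that $\ell_J(f)\le9\kappa(f)$ for every face. Every dead face also satisfies $\ell_J(f)\ge\kappa(f)$.

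*The estimates.* In each round, draw fresh $p$-samples $S$ with $p=D^{-2}$. Test each sampled vertex for membership in $A$ and read its row. Over all rounds this takes $\tilde O(pn\cdot nD)=\tilde O(n^2/D)$ queries.

Among the triangles counted by $d_j(f)$, count those whose vertices outside $f$ lie in $S$. Multiply this count by $w_j/p$ if $f$ is an edge, and by $w_j/p^2$ if $f$ is a vertex. The result is an unbiased estimator of $w_jd_j(f)$.

For an edge, (1) and (5) bound the variance by $6w_j\kappa(f)/p\le6\kappa(f)^2/D^2$. For a vertex $v$, two triangles give dependent terms only if they share an edge at $v$. By (5), each counted triangle shares such an edge with at most $12/(\Delta w_j)$ others. So the variance is at most

$$
w_j^2d_j(v)\Big(\frac1{p^2}+\frac{12}{\Delta w_jp}\Big)\le6\Big(\frac{w_j}{p^2}+\frac{12}{\Delta p}\Big)=O(D^{-2}).
$$

Both estimates therefore have the claimed accuracy.

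In a triangle used by the estimator for $f$, every edge other than $f$ has a sampled endpoint, so it has already been queried. By induction on $j$, the estimates and the status of any given face can be computed without further queries.

*The output.* Let $L$ be the set of vertices that are live at the end, and let $\Gamma$ be the set of dead edges. For a triangle $e$ of $G[A]$, let $x^0_e$ be one ninth of the sum of $w_j$ over the rounds at whose start $e$ was live. The load of $v\in A$ is $\ell_J(v)/9\le1$, and we know it within $o(1)$. The load oracle thus needs only one membership test.

For (a), we have $|A\setminus L|\le\sum_{v\in A}\ell_J(v)=27|x^0|$.

For (b), the sum of $\ell_J(uv)$ over the neighbors $u\in A$ of $v$ equals $2\ell_J(v)\le18$. Each dead edge contributes at least $1/\Delta$ to this sum.

For (c), the triangles in question are counted by $d_J(v)$, and $d_J(v)\le6/w_J\le12\Delta^2$.

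For (d), let $uv\notin\Gamma$ be an edge of $G[A\cap L]$. By (b), at most $36\Delta$ of its common neighbors in $A\cap L$ are $\Gamma$-neighbors of $u$ or $v$. By (c), there are at most $12\Delta^2$ others. ∎

The graph $\Gamma[A\cap L]$ has at most $27\Delta n$ edges. Apply Lemma 5.2 with $K=\Gamma$, $B=A\cap L$, $F=D^5$ and $t=O(nD)$. Call the resulting set $A'$. Membership in $A'$ costs $O(nD)$ queries.

By Corollary 3.4, there is an absolute integer constant $C_1\ge2$ with the following property: for any explicit set of pairs, the edges of $\Gamma[A']$ in that set have a maximal matching with an oracle of cost at most $nD^{C_1}$.

### 5.3 Step 2: Edges in Many Triangles

Set

$$
R=D^8,\qquad p=D^{-(C_1+9)},\qquad T=D^2/p.
$$

We describe the construction of $x^1$, which completes edges between $V_2$ and $V_3$ by vertices of $V_1$. The packings $x^2$ and $x^3$ are built in the same way from the same set $A'$, with $V_2$ and $V_3$ in the role of $V_1$.

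We maintain sets $A'\cap V_1=U_1\supseteq U_2\supseteq\dots\supseteq U_{R+1}$. Each is obtained from $U_1$ by deleting an explicit set, so membership costs $O(nD)$. For a pair $e\in V_2\times V_3$, which need not be an edge, let $d_j(e)$ now denote its number of common neighbors in $U_j$.

> **Algorithm 2: Implementation of Step 2.** For $j=1,\dots,R$, using fresh randomness in each line:
>
> 1. Estimate all $d_j(e)$ from the rows and memberships of $p$-samples of $V_1$. Call the estimates $\hat d_j(e)$.
> 2. Let $N_j$ be a maximal matching among the edges $e\in V_2\times V_3$ of $\Gamma[A']$ with $\hat d_j(e)\ge T$.
> 3. For $a\in V_1$, let $y_j(a)$ be the sum of $1/(R\hat d_j(e))$ over the edges $e\in N_j$ that form a triangle with $a$. Estimate all $y_j(a)$ by taking $p$-samples of $V_2$, finding their edges in $N_j$, and reading the rows of the endpoints.
> 4. Let $Y_j(a)=\sum_{i\le j}y_i(a)$, and let $\hat Y_j(a)$ be the corresponding sum of estimates. Set $U_{j+1}=\{a\in U_j:\hat Y_j(a)\le1\}$.
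>
> Finally, run line 1 for $j=R+1$. Call a pair $e$ *poor* if $\hat d_{R+1}(e)<2T$.

**Analysis.** Algorithm 2 makes $\tilde O(R\cdot pn\cdot nD^{C_1})=\tilde O(n^2/D)$ queries. All estimates are stored explicitly, so the set of poor pairs is known.

By (1),

$$
|\hat d_j(e)-d_j(e)|\le2\sqrt{d_j(e)/p}\le\frac2D\max\{d_j(e),T\}.\tag{6}
$$

In particular, $d_j(e)=(1\pm o(1))\hat d_j(e)$ for $e\in N_j$. A poor pair has $d_{R+1}(e)\le3T$, and any other pair has $d_{R+1}(e)\ge3T/2$.

Each term of $y_j(a)$ is at most $1/(RT)$. So the error in line 3 is at most $2\sqrt{y_j(a)/R}/D\le(y_j(a)+1/R)/D$. Summing over rounds gives

$$
|\hat Y_j(a)-Y_j(a)|\le(Y_j(a)+1)/D.\tag{7}
$$

**Lemma 5.4.** *There is a packing $x^1$ in $G[A']$ with a load oracle of cost $nD^{O(1)}$, and a set $Z_1$ of at most $12|x^1|+o(n)$ vertices, with the following properties. The set $Z_1$ contains $U_1\setminus U_{R+1}$, and it meets every edge of $G[A']$ between $V_2$ and $V_3$ that is not poor.*

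*Proof.* In round $j$, say that each $e\in N_j$ *offers* $1/(R\hat d_j(e))$ to each of its common neighbors $a\in U_j$. The offer is *kept* if $a\in U_{j+1}$. Let $x^1$ give the triangle $e\cup\{a\}$ half the sum of the kept offers from $e$ to $a$.

*Loads.* The load of $a\in U_1$ is $Y_j(a)/2$, where $j$ is the last index with $a\in U_{j+1}$ and $Y_0=0$. By (7), this is at most $1/2+o(1)$, and we know it within $o(1)$.

The load of $v\in V_2\cup V_3$ is

$$
\frac1{2R}\sum_{j=1}^R\ \sum_{e\in N_j,\ e\ni v}\frac{d_{j+1}(e)}{\hat d_j(e)}\le\frac12+o(1).
$$

By (6) and $\hat d_j(e)\ge T$, replacing $d_{j+1}$ by $\hat d_{j+1}$ changes this by $o(1)$. So the load oracle needs one call to each of the $R$ matching oracles.

*Mass.* Let $m=R^{-1}\sum_j|N_j|$, so that $m\le n$. For $e\in N_j$, call $(j,e)$ *bad* if $d_{j+1}(e)<d_j(e)/2$. The integer $d_j(e)$ is at most $n$ and never increases, so each edge is bad in at most $1+\log_2n$ rounds. Since $\Gamma[A']$ has $O(\Delta n)$ edges, there are $O(\Delta n\log n)=o(Rn)$ bad choices of $(j,e)$. Every other $(j,e)$ contributes at least $(1-o(1))/(4R)$ to the mass. Hence

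$$
|x^1|\ge m/4-o(n).
$$

*The set $Z_1$.* All offers sum to $m+o(n)$. By (7), each vertex of $U_1\setminus U_{R+1}$ received offers of at least $1-o(1)$ in total. There are thus at most $m+o(n)$ such vertices.

Choose a round $j$ with $|N_j|\le m$. Let $Z_1$ consist of $U_1\setminus U_{R+1}$ and the endpoints of $N_j$. Then $|Z_1|\le3m+o(n)\le12|x^1|+o(n)$.

Let $e\in V_2\times V_3$ be an edge of $G[A']$ that is not poor. Then $d_j(e)\ge d_{R+1}(e)\ge3T/2>48\Delta^2$. By Lemma 5.3(d), $e\in\Gamma$, and by (6), $\hat d_j(e)\ge T$. Since $N_j$ is maximal, $e$ meets $Z_1$. ∎

### 5.4 Step 3: Edges in Few Triangles

Let $A''\subseteq A'$ be the union of the final sets $U_{R+1}$ from the three runs of Algorithm 2. Every poor pair has at most $3T$ common neighbors in $A''$.

**Lemma 5.5.** *With $\tilde O(n^2/D)$ queries we obtain, whp, a packing $x^4$ in $G[A'']$ with a load oracle of cost $nD^{O(1)}$. Some set $Z_4$ of at most $3|x^4|+o(n)$ vertices meets every triangle of $G[A'']$ whose three edges are poor.*

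*Proof.* Call a triangle of $G[L]$ a *candidate* if its three edges are poor. Its vertices need not lie in $A$. Let $K$ be the graph formed by the edges of the candidates. We check the hypotheses of Lemma 5.2 for $K$.

*Listing neighbors.* For $v\in A''$, let $s(v)$ be the number of poor pairs inside the neighborhood of $v$. There are $3n^2$ pairs in total, so $\sum_{v\in A''}s(v)\le9n^2T$. Let

$$
B=\{v\in A'':s(v)\le nTD\}.
$$

Then $|A''\setminus B|\le9n/D$. The row of $v$ determines the poor pairs in its neighborhood. If $v\in B$, we query all these pairs and so find every candidate at $v$. Thus $t=O(nTD)$ queries suffice to test $v\in B$ and list the $K$-neighbors of $v$.

*Counting edges.* Each edge $uv$ of $K[B]$ lies in a candidate $uvz$ with $z\in L$. There are three cases.

- The edge $uv$ belongs to $\Gamma$. By Lemma 5.3(b), there are at most $27\Delta n$ such edges.
- The candidate has no edge in $\Gamma$. By Lemma 5.3(c) applied at $z$, there are at most $3n\cdot12\Delta^2$ possibilities.
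- One of the other two edges, say $uz$, belongs to $\Gamma$. There are at most $3n$ choices of $z$, and then at most $18\Delta$ choices of $u$. Since $uz$ is poor and $v\in A''$, there are then at most $3T$ choices of $v$.

Hence $K[B]$ has $O(\Delta Tn)$ edges.

Apply Lemma 5.2 with $F=TD^5$. This takes $\tilde O(n^2/D^4)$ queries and gives a set $B'$. Let $x^4$ put weight $1$ on each member of a maximal family of vertex-disjoint triangles of $K[B']$. Corollary 3.4 provides its load oracle.

Let $Z_4$ consist of $A''\setminus B'$ and the vertices of this family. A candidate inside $B'$ is a triangle of $K[B']$, so it meets the family. ∎

### 5.5 Implementing the Template Algorithm

*Proof of Theorem 5.1.* Let $x=(x^0+\dots+x^4)/5$, and average the five load oracles. Every exponent of $D$ above is an absolute constant, and we take $C$ larger than all of them. Consider

$$
Z=(A\setminus L)\cup\big((A\cap L)\setminus A'\big)\cup Z_1\cup Z_2\cup Z_3\cup Z_4.
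$$

By Lemma 5.4, a triangle of $G[A]$ that avoids the first five sets lies in $A''$ and has three poor edges. It therefore meets $Z_4$. Finally,

$$
|Z|\le27|x^0|+12\big(|x^1|+|x^2|+|x^3|\big)+3|x^4|+o(n)\le135|x|+o(n).\qquad∎
$$

*Proof of Theorem 4.* Algorithm 1 has at most $I=\Theta\rho=\mathrm{poly}(q/\gamma)$ iterations. Set

$$
\varepsilon=\tfrac18(C+1)^{-I},\qquad D_1=\lceil n^{2\varepsilon}\rceil,\qquad D_{s+1}=D_s^{C+1}.
$$

Then $D_s^C\le\sqrt n$ for all $s\le I$.

In the first iteration, membership in $A$ needs no queries. In iteration $s>1$, we test it by calling all earlier load oracles, at cost at most $I\cdot nD_{s-1}^C\le nD_s$. So we can apply Theorem 5.1 with $D=D_s$. All iterations together take $\tilde O(n^{2-2\varepsilon})$ queries.

We estimate the mass of each packing within $o(n)$ by calling its load oracle on $\lceil\log^2n\rceil$ random vertices of $V_1$. This takes $\tilde O(n^{3/2})$ more queries. By Theorem 4.1, the resulting estimate of $W/(\Lambda+3)$ is within $\gamma n$ of $\mathrm{OPT}$.

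There are polynomially many oracles and stored estimates, and each needs to be evaluated at most once per argument. The running time is therefore polynomial. ∎

## 6 A Lower Bound for Long Cycles

The notation in this section is independent of Sections 4 and 5.

**Theorem 6.1.** *Let $H$ be a cycle of length $\ell\ge4$, and let $\gamma<1/2$ be a constant. Estimating $\mathrm{EMD}_H$ within $\pm\gamma$ with probability $2/3$ requires $n^2/2^{O(\sqrt{\log n})}$ queries, even for costs in $\{0,1\}$ and uniform marginals on known sets.*

### 6.1 The Instance

Let $M=\lfloor n/\log n\rfloor$. By Behrend's theorem [Beh46], $\{1,\dots,\lfloor M/3\rfloor\}$ has a subset $S$ of size $M/2^{O(\sqrt{\log M})}$ with no nontrivial three-term arithmetic progression. Thus, for $s,s',s''\in S$,

$$
s'+s''\equiv2s\pmod M\quad\Longrightarrow\quad s'=s''=s.\tag{8}
$$

Number the vertices of the cycle $1,\dots,\ell$. Let $\Omega_1,\Omega_2,\Omega_\ell$ be disjoint copies of $\mathbb Z_M$, and let $\Omega_3,\dots,\Omega_{\ell-1}$ be disjoint copies of $\{1,\dots,n\}$. The marginal $\mu_j$ is uniform on $\Omega_j$.

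Given a distribution $p$ on $\mathbb Z_M$, draw $a_1,\dots,a_n$ from $p$ and $s_1,\dots,s_n$ uniformly from $S$, all independently. The following pairs have cost $0$, and all others have cost $1$.

- $a\in\Omega_1$ and $b\in\Omega_2$, when $a-b\in S$.
- $b\in\Omega_2$ and $i\in\Omega_3$, when $b=a_i-s_i$.
- Equal indices in $\Omega_j$ and $\Omega_{j+1}$, for $3\le j\le\ell-2$.
- $i\in\Omega_{\ell-1}$ and $d\in\Omega_\ell$, when $d=a_i+s_i$.
- $d\in\Omega_\ell$ and $a\in\Omega_1$, when $d-a\in S$.

Write $u$ for the uniform distribution on $\mathbb Z_M$.

**Lemma 6.2.** *We always have $\mathrm{EMD}_H\ge1-|\mathrm{supp}(p)|/M$. With probability $1-o(1)$, we have $\mathrm{EMD}_H\le6\,\mathrm{TV}(p,u)+o(1)$.*

*Proof.* A tuple of cost zero has the form $(a,b,i,\dots,i,d)$, where $a-b$ and $d-a$ lie in $S$ and sum to $d-b=2s_i$. By (8), $a-b=s_i$, so $a=a_i$. Every tuple whose first entry lies outside $\mathrm{supp}(p)$ therefore costs at least $1$. This proves the lower bound.

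For the upper bound, choose $i$ uniformly and take the zero-cost tuple $(a_i,a_i-s_i,i,\dots,i,a_i+s_i)$. Its index coordinates are uniform. Each of its other three marginals is the empirical distribution of $n$ independent samples from $p$ or from a convolution of $p$. Convolution does not increase the distance from $u$. By (2) and Markov's inequality, with probability $1-o(1)$ these three marginals are within $\mathrm{TV}(p,u)+o(1)$ of uniform. Now apply (3). ∎

### 6.2 From Queries to Samples

**Lemma 6.3.** *An algorithm that makes at most $Q$ queries to this random instance can be simulated exactly, without knowing $p$, using at most $4Q/|S|$ samples from $p$ in expectation.*

*Proof.* The only queries whose answers are not known in advance ask whether $a_i-s_i=b$ or whether $a_i+s_i=d$. Call these the queries *at $i$*. Given $a_i$, each of them tests whether $s_i$ equals one particular value. Call such a test *new* if this value lies in $S$ and has not been tested at $i$ before.

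We generate $s_i$ lazily. Draw $\tau_i$ uniformly from $\{1,\dots,|S|\}$, independently of everything else, and declare $s_i$ to be the value in the $\tau_i$-th new test at $i$. This gives the answers their correct law. Indeed, conditionally on $a_1,\dots,a_n$ and on a history with $t-1$ new tests at $i$, all negative, the next new test at $i$ is positive with probability $1/(|S|-t+1)$ in both descriptions.

The first $\tau_i-1$ queries at $i$ are negative whatever $a_i$ is. So the simulator need not draw $a_i$ until the $\tau_i$-th query at $i$. At that moment it takes one sample from $p$, works out which earlier tests were new, and continues.

Suppose $a_i$ has not been drawn before the $t$-th query at $i$. The history then reveals only that $\tau_i\ge t$, so this query triggers a sample with probability $1/(|S|-t+1)$. Queries with $t\le|S|/2$ thus trigger at most $2Q/|S|$ samples in expectation. At most $2Q/|S|$ indices receive more than $|S|/2$ queries, and each index triggers at most one sample. ∎

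### 6.3 The Sampling Bound

The next lemma is a form of the known lower bounds for support size [RRSS09, VV10]. We include a proof because we need one distribution to be nearly uniform and the other to have very small support. The geometric weights follow [RRSS09], and the comparison of Poisson mixtures follows [WY19].

**Lemma 6.4.** *Fix an integer $\beta\ge3$. There are random distributions $p^+,p^-$ on $\mathbb Z_M$ and an integer $m=M/2^{O(\sqrt{\log M})}$ with the following properties.*

- *With probability $1-o(1)$, $\mathrm{TV}(p^+,u)\le2/\beta$ and $|\mathrm{supp}(p^-)|\le2M/\beta$.*
- *The laws of $m$ samples from $p^+$ and of $m$ samples from $p^-$, averaged over the choice of distribution, are at total variation distance $o(1)$.*

*Proof.* Let $L=\lceil\sqrt{2\log_2M}\rceil$, and write

$$
\prod_{j=0}^{L-1}(1-\beta^{-j}z)=\sum_{i=0}^L(-1)^i\theta_iz^i,
$$

where $\theta_0=1$ and all $\theta_i$ are positive. Evaluating at the roots gives

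$$
\sum_{i\text{ even}}\theta_i\beta^{ij}=\sum_{i\text{ odd}}\theta_i\beta^{ij}\qquad(0\le j<L).\tag{9}
$$

Let $\theta$ be the common value for $j=0$. Evaluating at $z=-1$ shows that $\theta=\prod_{j=1}^{L-1}(1+\beta^{-j})\le\exp(1/(\beta-1))$.

Let $W^+$ equal $\beta^i$ with probability $\theta_i/(\theta\beta^i)$ for each even $i$, and equal $0$ otherwise. Define $W^-$ in the same way from the odd $i$. Both variables have mean $1$ and lie in $[0,\beta^L]$. By (9), their first $L$ moments agree. Also,

$$
\Pr[W^+=1]\ge1-\frac1{\beta-1},\qquad\Pr[W^-\ne0]\le\frac1\beta.
$$

Give each $a\in\mathbb Z_M$ an independent weight $W_a$ distributed as $W^\pm$, and normalize the weights to obtain $p^\pm$. If all weights vanish, use $u$ instead. Each weight has variance at most $\beta^L=M^{o(1)}$, so the total weight is $(1\pm o(1))M$ with probability $1-o(1)$. The first claim now follows from the law of large numbers.

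For the second claim, put $\lambda=\frac12(2\beta)^{-L}$. Given the weights, let $N_a$ be independent Poisson variables with means $\lambda W_a$. Then

$$
\Pr[N_a=t]=\sum_{j\ge t}\frac{(-1)^{j-t}\lambda^j\,\mathbb E[W_a^j]}{t!\,(j-t)!}.
$$

The terms with $j\le L$ are the same for both signs. Summing over $t$, the two laws of $N_a$ are at $\ell_1$ distance at most

$$
\sum_{j>L}\frac{(2\lambda\beta^L)^j}{j!}\le2^{-L^2}\le M^{-2}.
$$

The coordinates are independent, so the two laws of the vector $(N_a)_a$ are within $1/M$.

Now list $N_a$ copies of each $a$ in uniformly random order. Given the weights, this is a sequence of independent samples from $p^\pm$ whose length is Poisson with mean $\lambda\sum_aW_a$. With probability $1-o(1)$, the length is at least $m=\lfloor\lambda M/2\rfloor$. Keeping the first $m$ entries proves the claim. ∎

*Proof of Theorem 6.1.* Choose $\beta$ with $15/\beta<1-2\gamma$. By Lemmas 6.2 and 6.4, with probability $1-o(1)$ the instance built from $p^+$ has value at most $13/\beta$, and the instance built from $p^-$ has value at least $1-2/\beta$. An estimate within $\pm\gamma$ distinguishes these two cases.

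Suppose an algorithm makes $Q\le m|S|/100$ queries. By Markov's inequality, the simulation of Lemma 6.3 needs more than $m$ samples with probability at most $0.04$. Stop it if that happens. We obtain a test on $m$ samples that is correct with probability at least $2/3-0.04-o(1)>0.6$ in both cases. This contradicts Lemma 6.4. Hence $Q>m|S|/100=n^2/2^{O(\sqrt{\log n})}$. ∎

## 7 Proof of our Main Theorems

### 7.1 Proof of Theorem 1 and Corollary 2

**The triangle.** Draw $N=\lceil n/\gamma^2\rceil$ samples from each of the three distributions, and treat repeated points as distinct vertices. By (2) and McDiarmid's inequality, whp each empirical distribution is within $\gamma$ of the true one in total variation. By (3), passing to the empirical distributions changes the value by at most $6\gamma$. Rounding all costs down to multiples of $\gamma$ changes it by at most $3\gamma$.

Use the rounded costs as colors, and give a triple of rounded total cost $c$ the gain $1-c/3$. Every fractional matching extends to one in which all loads equal $1$: the unused capacities of the three parts have equal totals, so we can add a multiple of their product. Gains are nonnegative, so this does not decrease the total gain. The rounded transport value is therefore exactly $3(1-\mathrm{OPT}/N)$.

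Theorem 4 estimates this value within $3\gamma$. Rescaling $\gamma$ proves part 1 for the triangle. A single edge is the special case in which two of the cost functions vanish.

**Graphs without long cycles.** A 2-connected graph on at least four vertices contains a cycle of length at least four. So, under the hypothesis of part 1, every block of $H$ that has an edge is a single edge or a triangle. We claim that $\mathrm{EMD}_H$ is the sum of the values of these blocks.

Restricting a coupling to each block shows that $\mathrm{EMD}_H$ is at least this sum. For the reverse inequality, order the blocks so that each meets the union of the earlier ones in at most one vertex. Sample each block from its own optimal coupling, conditioned on the shared coordinate if there is one. Sample isolated vertices independently. This coupling is optimal on all blocks at once.

There are fewer than $k$ such blocks, so estimating each within $\gamma/k$ proves part 1.

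**Graphs with a long cycle.** Place the instance of Section 6 on a cycle of $H$ of length $\ell\ge4$. Make all other marginals point masses, and set all other cost functions to zero. Theorem 6.1 gives the bound for $\gamma<1/2$.

For the metric version, keep the supports disjoint. Put the zero-cost pairs listed in Section 6.1 at distance $1/2$, and put all other pairs of distinct points at distance $1$. This is a metric of diameter $1$, and each distance query needs at most one cost query. If the original instance has value $z$, the metric instance has value $|E(H)|-\ell/2+z/2$. An error below $1/4$ for the metric instance thus gives an error below $1/2$ for $z$. This proves part 2. ∎

*Proof of Corollary 2.* Delete one edge of the cycle $H$ to obtain a path $H'$. Then $\mathrm{EMD}_{H'}\le\mathrm{EMD}_H\le\mathrm{EMD}_{H'}+1$. For $\gamma>1/2$, estimate $\mathrm{EMD}_{H'}$ within $\gamma-1/2$ and add $1/2$. For $\gamma<1/2$, apply Theorem 6.1. ∎

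### 7.2 Proof of Theorem 3

Let $V_1,V_2,V_3$ be copies of the vertex set, and color each pair by whether its two vertices are adjacent in the given graph. Give a triple gain $1$ if it forms a triangle, and gain $0$ otherwise. Each triangle of the graph corresponds to six triples.

Given a fractional triangle packing, put half the weight of each triangle on each of its six triples. This is a fractional matching whose gain is three times the weight of the packing. Conversely, given a fractional matching, assign each triangle one third of the total weight of its six triples. This is a fractional triangle packing whose weight is one third of the gain.

Hence $\mathrm{OPT}$ is three times the fractional triangle packing number, and Theorem 4 applies. ∎
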